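# A short proof of balanced-rate consistency for sparse robust discriminant analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers for medical data must often cope with many predictors, heavy tails, and unequal class sizes. Huang, Mai and Zeng (2026) introduced sparse robust discriminant analysis (SODA) for this setting. With $n$ observations, $p$ predictors of finite fourth moment, and $s$ active predictors, they bounded its excess balanced rate by a multiple of $(s^4\log p/n)^{1/6}$. In this paper, we give a short proof of the sharper bound $(s^4\log p/n)^{1/2}$, for the same classifier and the same orders of the tuning parameters. The proof rests on Bernstein's inequality, one comparison of objective values, and the Cauchy–Schwarz inequality on the fitted subspace. It needs neither variable selection nor matrix perturbation theory. Besides the moment condition, we assume a lower bound on the class priors and either of two nondegeneracy conditions. These replace the technical assumptions in the supplement to the original article, which we could not consult.

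**Keywords:** balanced rate, discriminant analysis, elliptical distribution, group Lasso, heavy tails

## 1 Introduction

Diagnosis from gene expression or imaging data is a classification problem with far more predictors than patients. Sparse versions of linear discriminant analysis (LDA) are widely used for such problems, and their theory is well developed for normal predictors; see Cai and Liu (2011), Mai et al. (2019), and Cai and Zhang (2019), for example. In applications, however, the predictors may be heavy-tailed, and the class of most interest may be the smallest.

Huang et al. (2026) addressed both difficulties with SODA. The method truncates the predictors, estimates a subspace by the group Lasso, and applies LDA to the projected data. Their main result, Theorem 2, compares its balanced rate $R_n$ with the optimal rate $R^*$. Suppose that their Assumptions (A1)–(A9) hold, that $C_1s^2\log p\le n$ for a large constant $C_1$, and that $\log p\ge n^{1-2\kappa}$ for some $0<\kappa<1/2$. With penalty $\lambda\asymp s(\log p/n)^{1/2}$ and truncation level $\tau\asymp(n/\log p)^{1/4}$, the theorem states that

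$$|R_n-R^*|\lesssim (s^4\log p/n)^{1/6}\quad\text{with probability at least }1-C\exp(-C'n^{1-2\kappa}). \tag{1}$$

Their Section 4.1 indicates that the analysis uses recovery of the active set. This is also the route of Mai et al. (2019), who establish exact variable selection under irrepresentability and minimum-signal conditions before bounding the classification error.

In this paper, we prove (1) directly, with the exponent $1/2$ in place of $1/6$. The main observation is that, for each pair of classes, the LDA step chooses the direction in the fitted subspace with the largest empirical separation. We therefore do not track the estimation error of that direction. It suffices that the subspace contains one good direction, and that empirical and true separations agree throughout the subspace. Both facts follow from comparing the group-Lasso objective at the estimate and at the truth. The only probabilistic result we quote is Bernstein's inequality, and we assume no lemma of Huang et al. (2026).

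One qualification is needed. Only (A1) is printed in the original article. Assumptions (A2)–(A9) and the original proof are in an online supplement that was not available to us. We therefore state our own conditions in Section 5, and we have not verified that (A2)–(A9) imply them. Our description of the original proof likewise relies on the main text.

Several of our ingredients come from earlier work. The analysis of truncated moments follows Fan et al. (2021). Uniform control of a quadratic loss over an $L_1$-ball appears in Greenshtein and Ritov (2004), localization by convexity in Bühlmann and van de Geer (2011), and slow-rate group-Lasso bounds for multiclass discriminant analysis in Gaynanova (2020). For two classes, Cai and Liu (2011) and Fan et al. (2012) control the error through the standardized separation of a direction with small $L_1$-norm. These are the closest precedents for our final step, and the former also treats elliptical distributions. For several normal classes, Luo and Qi (2015) reduce the excess error to pairwise disagreement probabilities, which costs a square root. Our pairwise reduction keeps the cancellation within each pair. Bounds without this loss were obtained for other classifiers, under normality, by Cai and Zhang (2019) and Bing et al. (2024).

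## 2 Background

### 2.1 Notations

For a matrix $A$ with rows $A_j$, let $\|A\|_{2,1}=\sum_j\|A_j\|_2$, let $\|A\|_F$ be the Frobenius norm, and let $\|A\|_{\max}$ be the largest absolute entry. For a positive semi-definite matrix $N$, let $\varphi_{\min}(N)$ be its smallest eigenvalue and put $\|v\|_N=(v^\top Nv)^{1/2}$. We write $a\wedge b=\min\{a,b\}$. Two elementary bounds are used repeatedly:

$$\|Aa\|_1\le\|A\|_{2,1}\|a\|_2,\qquad |v^\top Av|\le\|A\|_{\max}\|v\|_1^2 .$$

### 2.2 Elliptically contoured distributions

We write $X\sim \mathrm{EC}_p(\mu,\Sigma;g)$ if $X$ has density proportional to $g\{(x-\mu)^\top\Sigma^{-1}(x-\mu)\}$. Throughout, $p\ge2$ and $g$ is monotone, hence nonincreasing.

Let $W$ be the first coordinate of the spherical vector $\Sigma^{-1/2}(X-\mu)$, and let $\Psi(t)=\Pr(W\ge t)$. By spherical symmetry,

$$\Pr(v^\top X+c\le0)=\Psi\{(v^\top\mu+c)/\|v\|_\Sigma\},\qquad v\ne0. \tag{2}$$

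The density of $W$ is proportional to $\int g(t^2+\|y\|_2^2)\,dy$, which is even and nonincreasing in $|t|$. Thus $\Psi(0)=1/2$ and $\Psi$ is convex on $[0,\infty)$, so that

$$\Psi\{(1-\gamma)t\}\le(1-\gamma)\Psi(t)+\gamma\Psi(0)\le\Psi(t)+\gamma/2,\qquad t\ge0,\ 0\le\gamma\le1. \tag{3}$$

## 3 Probabilistic Model and Balanced Rate

The model of Huang et al. (2026) is

$$\Pr(Y=k)=\pi_k,\qquad X\mid(Y=k)\sim\mathrm{EC}_p(\mu_k,\Sigma;g),\qquad k=1,\dots,K,$$

with $\mathrm E(X)=0$. We take the means to be distinct. Second moments will be finite, and a scalar factor in $\Sigma$ can be absorbed into $g$, so we normalize $\Sigma=\mathrm{Cov}(X\mid Y=k)$. Define

$$\Sigma_x=\mathrm{Cov}(X)=\Sigma+\sum_k\pi_k\mu_k\mu_k^\top,\qquad U=(\mu_1,\dots,\mu_{K-1}),\qquad \eta=\Sigma_x^{-1}U,\qquad \Phi=\eta^\top\Sigma\eta .$$

The active set $\mathcal A$ indexes the nonzero rows of $\eta$, and $s=|\mathcal A|$.

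For $k\ne l$, let $w_{kl}=\Sigma^{-1}(\mu_k-\mu_l)$ be Fisher's direction, and let $\Delta_{kl}=\|w_{kl}\|_\Sigma$ be the Mahalanobis distance. Then

$$\Sigma_xw_{kl}=\mu_k-\mu_l+\sum_m\pi_m(\mu_m^\top w_{kl})\mu_m. \tag{4}$$

Since $\mu_K=-\sum_{m<K}\pi_m\mu_m/\pi_K$, the right side lies in $\mathrm{span}(U)$. This recovers the known fact that $w_{kl}\in\mathrm{span}(\eta)$.

Let $f_k$ be the density of class $k$. The balanced rate of a rule $\delta$ is

$$R(\delta)=\frac1K\sum_k\Pr\{\delta(X)\ne k\mid Y=k\}=1-\frac1K\int f_{\delta(x)}(x)\,dx .$$

Its minimum is $R^*=1-K^{-1}\int\max_kf_k$. The following lemma shows that a linear rule is nearly optimal once each class mean is nearly as far from each of its pairwise boundaries as under the optimal rule.

**Lemma 1.** *Let $\delta(x)\in\operatorname{argmax}_kh_k(x)$ for affine functions $h_1,\dots,h_K$, and let $v_{kl}$ be the gradient of $h_k-h_l$. Suppose that, for some $\gamma\in[0,1]$ and all $k\ne l$, we have $v_{kl}\neq0$ and*

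$$t_{kl}:=\frac{h_k(\mu_k)-h_l(\mu_k)}{\|v_{kl}\|_\Sigma}\ge(1-\gamma)\frac{\Delta_{kl}}2 .$$

*Then $R(\delta)-R^*\le(K-1)\gamma/2$.*

## 4 The SODA Classifier

Let $(Y_i,X_i)$, $i=1,\dots,n$, be independent copies of $(Y,X)$, with class sizes $n_k$ and proportions $\hat\pi_k=n_k/n$. The truncated predictors are $\tilde X_{ij}=\mathrm{sign}(X_{ij})(|X_{ij}|\wedge\tau)$. Put

$$\hat\mu_k=\frac1{n_k}\sum_{Y_i=k}\tilde X_i,\qquad \hat\Sigma_x=\frac1n\sum_i\tilde X_i\tilde X_i^\top,\qquad \hat\Sigma=\frac1K\sum_k\sum_{Y_i=k}\frac{(\tilde X_i-\hat\mu_k)(\tilde X_i-\hat\mu_k)^\top}{n_k-1},$$

and $\hat U=(\hat\mu_1,\dots,\hat\mu_{K-1})$.

SODA regresses the indicators $I(Y_i=k)/\hat\pi_k$, $k<K$, on $\tilde X_i$ with a group-Lasso penalty. After expanding the squared loss and dropping a constant, its estimator $\hat\eta$ is any minimizer over $\alpha\in\mathbb R^{p\times(K-1)}$ of

$$Q_n(\alpha)+\lambda\|\alpha\|_{2,1},\qquad Q_n(\alpha)=\tfrac12\operatorname{tr}(\alpha^\top\hat\Sigma_x\alpha)-\operatorname{tr}(\alpha^\top\hat U). \tag{5}$$

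Let $\hat{\mathcal S}=\mathrm{span}(\hat\eta)$, $\hat\theta_k=\hat\eta^\top\hat\mu_k$, and $\hat\Phi=\hat\eta^\top\hat\Sigma\hat\eta$. The rule $\hat\delta_n$ selects the class that maximizes

$$\hat h_k(x)=(\hat\theta_k-\hat\theta_1)^\top\hat\Phi^{-1}\{\hat\eta^\top x-(\hat\theta_k+\hat\theta_1)/2\},$$

and $R_n=R(\hat\delta_n)$ is computed with the training sample held fixed. We use the Moore–Penrose inverse if $\hat\Phi$ is singular, and an arbitrary rule if some $n_k\le1$. Subtracting two scores gives

$$\hat h_k(x)-\hat h_l(x)=\hat w_{kl}^\top\{x-(\hat\mu_k+\hat\mu_l)/2\},\qquad \hat w_{kl}=\hat\eta\hat\Phi^{-1}\hat\eta^\top(\hat\mu_k-\hat\mu_l)\in\hat{\mathcal S}. \tag{6}$$

## 5 Theory

Fix a constant $M\ge1$. We assume

- **(A1)** $\mathrm E(X_j^2X_{j'}^2)\le M$ for all $j,j'$;
- **(B1)** $\pi_k\ge1/M$ for all $k$, so that $K\le M$;

together with *either one* of the following:

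- **(B2)** $\|\eta\|_{2,1}\le Ms$ and $\varphi_{\min}(\Phi)\ge1/M$;
- **(B2′)** the eigenvalues of $\Sigma$ and the distances $\Delta_{kl}$ lie in $[1/M,M]$.

Assumption (A1) is the moment condition of Huang et al. (2026). Conditions (B1) and (B2′) are customary in sparse LDA, and they allow $\eta$ to be rank deficient. Condition (B2) involves only the active variables. Its second part quantifies the invertibility of $\Phi$, which the population version of SODA presupposes.

The first part of (B2) holds, after enlarging $M$, whenever $\varphi_{\min}(\Sigma_{\mathcal A\mathcal A})\ge1/M$. Indeed, for the $k$th column $e$ of $\eta$, the number $q=e^\top\Sigma_xe=e^\top\mu_k$ satisfies $q\ge\pi_kq^2$. Hence $q\le M$ and $\|e\|_2^2\le M^2$, which gives

$$\|\eta\|_{2,1}\le\sqrt s\,\|\eta\|_F\le M^{3/2}\sqrt s .$$

In particular, we may assume $\|\eta\|_{2,1}\le Ms$ under (B2′) as well.

Write

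$$\epsilon=(\log p/n)^{1/2},\qquad r=s^2\epsilon=(s^4\log p/n)^{1/2}.$$

We make the tuning orders in (1) explicit as

$$M^{-1}\le\tau^2\epsilon\le M,\qquad c_0s\epsilon\le\lambda\le c_1s\epsilon. \tag{7}$$

As usual for the Lasso, $c_0$ is a sufficiently large constant, depending only on $M$. The constant $c_1\ge c_0$ is arbitrary.

**Theorem 1.** *Assume (A1), (B1), and either (B2) or (B2′), and choose $\tau$ and $\lambda$ as in (7). There is a constant $C$, depending only on $M$ and $c_1$, such that with probability at least $1-8K/p$,*

$$0\le R_n-R^*\le C(s^4\log p/n)^{1/2}.$$

*In particular, if $\log p\ge n^{1-2\kappa}$, then $|R_n-R^*|\le C^{1/3}(s^4\log p/n)^{1/6}$ with probability at least $1-8K\exp(-n^{1-2\kappa})$.*

The second assertion is the conclusion (1). It follows from the first because $x\le x^{1/3}$ on $[0,1]$.

Since $0\le R_n-R^*\le1$ always holds, it suffices to prove the theorem when $r$, and hence $\epsilon$, is below a small constant. We assume this from now on, along with the hypotheses of the theorem. The letter $C$ denotes constants depending only on $M$ and $c_1$, which may change from one occurrence to the next. The proof uses three more lemmas, of which only the first involves probability.

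**Lemma 2.** *There is an event $\mathcal E$ of probability at least $1-8K/p$ on which every entry of $\hat\mu_k-\mu_k$, $\hat\Sigma_x-\Sigma_x$, and $\hat\Sigma-\Sigma$ is at most $C_0\epsilon$ in absolute value. Here $C_0$ depends only on $M$.*

**Lemma 3.** *On $\mathcal E$, we have $\|\hat\eta\|_{2,1}\le2Ms$ and $\|\Sigma_x^{1/2}(\hat\eta-\eta)\|_F^2\le Cr$.*

**Lemma 4.** *On $\mathcal E$, the following hold:*

1. *$\|v\|_1\le Cs\|v\|_\Sigma$ for all $v\in\hat{\mathcal S}$;*
2. *$\min_{v\in\hat{\mathcal S}}\|v-w_{kl}\|_\Sigma^2\le Cr\Delta_{kl}^2$ and $\Delta_{kl}\ge1/M$ for all $k\ne l$.*

The first part of Lemma 4 makes the sample moments accurate in every direction of $\hat{\mathcal S}$. The second supplies one good direction for each pair of classes. All proofs are given in the Supplementary Materials below.

## 6 Discussion

In this paper, we have shown that the prediction guarantee for SODA can be established without studying which variables it selects. The argument needs no irrepresentability condition, no minimum-signal condition, and no bound on $g$. Ellipticity enters only through Lemma 1, while the other lemmas use only moments and the common within-class covariance.

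We do not claim that the rate is optimal. For normal data, a different classifier attains $s\log p/n$ (Cai and Zhang, 2019). Whether SODA can attain that rate under fourth moments, with a smaller penalty, is a natural question for future work.

## Supplementary Materials

Sections S.1–S.5 contain the complete proof under (B2). Section S.6 is needed only for the alternative condition (B2′).

### S.1 Proof of Lemma 1

Let $H_{kl}=\{x:h_k(x)\le h_l(x)\}$. If $f_k(x)$ is the largest density at $x$ and $\delta(x)=l\ne k$, then $x\in H_{kl}$. Hence, pointwise,

$$\max_kf_k-f_\delta\le\sum_{k\ne l}(f_k-f_k\wedge f_l)\,I(H_{kl}),$$

where the sum is over ordered pairs.

By (2), $\int_{H_{kl}}f_k=\Psi(t_{kl})$. Since $g$ is nonincreasing, $f_k\le f_l$ on the half-space $w_{kl}^\top\{x-(\mu_k+\mu_l)/2\}\le0$, and $f_l\le f_k$ on its complement. Thus (2) also gives $\int f_k\wedge f_l=2\Psi(\Delta_{kl}/2)$. As $H_{kl}\cup H_{lk}=\mathbb R^p$, integration and (3) yield

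$$K\{R(\delta)-R^*\}\le\sum_{k\ne l}\{\Psi(t_{kl})-\Psi(\Delta_{kl}/2)\}\le K(K-1)\gamma/2. \qquad\square$$

### S.2 Proof of Lemma 2

We use Bernstein's inequality in the following form (Boucheron et al., 2013, Theorem 2.10). If $|Z|\le b$ and $\mathrm EZ^2\le\sigma^2$, then the mean $\bar Z$ of $n$ independent copies satisfies

$$\Pr\{|\bar Z-\mathrm EZ|>\sigma(2t/n)^{1/2}+bt/n\}\le2e^{-t},\qquad t>0.$$

Set $X_0=\tilde X_0=1$. For $1\le k\le K$ and $0\le j,j'\le p$, let

$$V=I(Y=k)X_jX_{j'},\qquad \tilde V=I(Y=k)\tilde X_j\tilde X_{j'},\qquad T=\max(|X_j|,|X_{j'}|).$$

We have $\mathrm ET^4\le2M$. The variable $\tilde V$ lies between $0$ and $V$, and equals $V$ unless $T>\tau$. Therefore

$$|\mathrm E\tilde V-\mathrm EV|\le\mathrm ET^4/\tau^2\le2M^2\epsilon,\qquad \mathrm E\tilde V^2\le2M,\qquad|\tilde V|\le\max(1,\tau^2)\le M/\epsilon .$$

Let $\hat m^k_{jj'}$ be the sample mean of $\tilde V$, and let $m^k_{jj'}=\mathrm EV$. Apply Bernstein's inequality with $t=3\log p=3n\epsilon^2$ to each of the at most $4Kp^2$ triples $(k,j,j')$. With probability at least $1-8K/p$, all the differences $\hat m^k_{jj'}-m^k_{jj'}$ are $O(\epsilon)$, with a constant depending only on $M$. Call this event $\mathcal E$.

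The estimators can be written as

$$\hat\mu_{kj}=\frac{\hat m^k_{0j}}{\hat m^k_{00}},\qquad(\hat\Sigma_x)_{jj'}=\sum_k\hat m^k_{jj'},\qquad\hat\Sigma_{jj'}=\frac1K\sum_k\frac{n_k}{n_k-1}\left(\frac{\hat m^k_{jj'}}{\hat m^k_{00}}-\hat\mu_{kj}\hat\mu_{kj'}\right).$$

The population quantities are given by the same formulas without hats and without the factors $n_k/(n_k-1)$. All the $m^k_{jj'}$ are bounded, and $m^k_{00}=\pi_k\ge1/M$. On $\mathcal E$, we thus have $n_k/n=\hat m^k_{00}\ge1/(2M)$ and $n_k/(n_k-1)=1+O(\epsilon^2)$. Each displayed entry is therefore within $O(\epsilon)$ of its target. $\square$

### S.3 Proof of Lemma 3

Define $Q$ as in (5), with $\Sigma_x$ and $U$ in place of their estimates. Then

$$Q(\alpha)-Q(\eta)=\tfrac12\|\Sigma_x^{1/2}(\alpha-\eta)\|_F^2 .$$

Put $L=Ms$, so that $L\ge1$ and $\|\eta\|_{2,1}\le L$. If $\|\alpha\|_{2,1}\le3L$, every column of $\alpha$ has $L_1$-norm at most $3L$. Taking $c_0\ge16C_0M^2$, Lemma 2 gives

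$$|Q_n(\alpha)-Q(\alpha)|\le KC_0\epsilon(9L^2/2+3L)\le\lambda L/2 .$$

Now let $\alpha$ lie on the segment from $\eta$ to $\hat\eta$. By convexity, the objective (5) is no larger at $\alpha$ than at $\eta$. If also $\|\alpha\|_{2,1}\le3L$, replacing $Q_n$ by $Q$ at both points gives

$$\tfrac12\|\Sigma_x^{1/2}(\alpha-\eta)\|_F^2+\lambda\|\alpha\|_{2,1}\le2\lambda L. \tag{8}$$

In particular, no point of the segment has norm exactly $3L$. The segment starts at norm at most $L$, so $\|\hat\eta\|_{2,1}<3L$ by continuity. Hence (8) holds at $\alpha=\hat\eta$. Both claims follow, since $\lambda L\le c_1Mr$. $\square$

### S.4 Proof of Lemma 4 under (B2)

For every $a\in\mathbb R^{K-1}$, condition (B2) gives $\|a\|_2^2\le M\|\eta a\|_\Sigma^2$. By Lemma 3 and $\Sigma\preceq\Sigma_x$,

$$\|\hat\eta a-\eta a\|_\Sigma^2\le Cr\|a\|_2^2\le Cr\|\eta a\|_\Sigma^2. \tag{9}$$

As $r$ is small, $\|\hat\eta a\|_\Sigma\ge\|\eta a\|_\Sigma/2\ge\|a\|_2/C$. Therefore

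$$\|\hat\eta a\|_1\le2Ms\|a\|_2\le Cs\|\hat\eta a\|_\Sigma,$$

which is part 1.

By (4), $w_{kl}=\eta a$ for some $a$, so (9) gives the approximation in part 2. Finally, for $k<l$ we can write $\mu_k-\mu_l=Ub$ with $b_k\ge1$, using the expression for $\mu_K$ after (4) when $l=K$. Since $\Sigma^{-1}\succeq\Sigma_x^{-1}$,

$$\Delta_{kl}^2\ge b^\top U^\top\Sigma_x^{-1}Ub=b^\top\eta^\top\Sigma_x\eta b\ge b^\top\Phi b\ge1/M. \qquad\square$$

### S.5 Proof of Theorem 1

We work on $\mathcal E$. By Lemma 2 and part 1 of Lemma 4, every $v\in\hat{\mathcal S}$ satisfies

$$\big|\|v\|_{\hat\Sigma}^2-\|v\|_\Sigma^2\big|\le Cr\|v\|_\Sigma^2,\qquad\max_k|v^\top(\hat\mu_k-\mu_k)|\le Cr\|v\|_\Sigma. \tag{10}$$

Fix $k\ne l$, and omit these subscripts from $w$, $\hat w$, and $\Delta$. By (10), $\hat\Sigma$ is positive definite on $\hat{\mathcal S}$, so $\hat\Phi$ and $\hat\eta^\top$ have the same range. The definition (6) then gives $\hat\eta^\top\hat\Sigma\hat w=\hat\eta^\top(\hat\mu_k-\hat\mu_l)$, that is,

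$$v^\top\hat\Sigma\hat w=v^\top(\hat\mu_k-\hat\mu_l)\quad\text{for all }v\in\hat{\mathcal S}. \tag{11}$$

Let $u$ be the projection of $w$ onto $\hat{\mathcal S}$ in the $\Sigma$ inner product. By Pythagoras' theorem and part 2 of Lemma 4,

$$u^\top(\mu_k-\mu_l)=u^\top\Sigma w=\|u\|_\Sigma^2\ge(1-Cr)\Delta^2 .$$

Applying the Cauchy–Schwarz inequality to (11) with $v=u$, and then using (10) and $\Delta\ge1/M$, we obtain

$$\|\hat w\|_{\hat\Sigma}\ge\frac{u^\top(\hat\mu_k-\hat\mu_l)}{\|u\|_{\hat\Sigma}}\ge\frac{\|u\|_\Sigma-Cr}{1+Cr}\ge(1-Cr)\Delta>0 .$$

Finally, (6), (11) with $v=\hat w$, and (10) give

$$t_{kl}=\frac{\tfrac12\|\hat w\|_{\hat\Sigma}^2+\hat w^\top(\mu_k-\hat\mu_k)}{\|\hat w\|_\Sigma}\ge\frac{1-Cr}2\|\hat w\|_{\hat\Sigma}-Cr\ge(1-Cr)\frac\Delta2 .$$

Lemma 1 with $\gamma=Cr$ yields $R_n-R^*\le Cr$. $\square$

### S.6 Proof of Lemma 4 under (B2′)

Since $\mu_m=\sum_l\pi_l(\mu_m-\mu_l)$, we have $\|\Sigma^{-1/2}\mu_m\|_2\le M$. Hence $|\mu_m^\top w_{kl}|\le M^2$, and (4) and (B1) give $w_{kl}=\eta a$ with $\|a\|_2\le C$. By Lemma 3, $\|\hat\eta a-w_{kl}\|_\Sigma^2\le Cr$. This proves part 2, because $\Delta_{kl}\ge1/M$ by assumption.

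For part 1, we count the nonzero rows of $\hat\eta$ in the manner of Bickel et al. (2009). Put $D=\hat\eta-\eta$. The optimality condition for (5) can be written as

$$\Sigma_xD=N-\lambda G,\qquad N=(\Sigma_x-\hat\Sigma_x)\hat\eta+\hat U-U,$$

where the rows of $G$ satisfy $\|G_j\|_2\le1$, and $G_j=\hat\eta_j/\|\hat\eta_j\|_2$ whenever $\hat\eta_j\ne0$. By Lemmas 2 and 3,

$$\|N_j\|_2\le C_0\epsilon(2Ms+\sqrt K)\le\lambda/2 .$$

For $j\notin\mathcal A$ we have $D_j=\hat\eta_j$, so $\langle D_j,N_j-\lambda G_j\rangle\le0$. Consequently,

$$M^{-1}\|D\|_F^2\le\operatorname{tr}(D^\top\Sigma_xD)\le\tfrac32\lambda\sum_{j\in\mathcal A}\|D_j\|_2\le\tfrac32\lambda\sqrt s\,\|D\|_F .$$

As $\Sigma_x\preceq(1+M^2)\Sigma$, it follows that $\|\Sigma_xD\|_F^2\le Cs\lambda^2$. Every nonzero row of $\hat\eta$ corresponds to a row of $\Sigma_xD$ with norm at least $\lambda/2$. Thus $\hat\eta$ has at most $Cs$ nonzero rows, and every $v\in\hat{\mathcal S}$ satisfies

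$$\|v\|_1\le C\sqrt s\,\|v\|_2\le Cs\|v\|_\Sigma. \qquad\square$$
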